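# Optimal Regret for Every Gap Profile in Stochastic Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal regret for prediction with $K$ experts and i.i.d. losses is known as a function of the smallest gap, both with and without differential privacy. We determine it as a function of all the gaps. If the sorted gaps are $0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le 1/2$, the optimal long-horizon regret of an $\varepsilon$-private learner is, up to universal constants,
$$
\sum_{j=2}^K\frac1{j\Delta_j}+\frac{\log K}{\varepsilon}.
$$
The lower bound holds for each profile separately, even if the learner is told the sorted gaps. One anytime algorithm attains it without this information. For arbitrary horizons and tied experts, our bounds agree up to constants and a factor of two in one rank, whereas exponential weights with any prescribed temperature schedule loses a factor of order $\sqrt{\log K}$ on some instance. Without privacy, the same guarantees can be combined with $O(\sqrt{T\log K})$ regret on adversarial losses.

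## 1 Introduction

Prediction with expert advice is a basic model of online learning (Freund and Schapire, 1997). With i.i.d. losses, its difficulty depends on the gaps between the mean loss of each expert and that of the best one. The optimal regret given the smallest gap is of order $\log K/\Delta_2$ (Mourtada and Gaïffas, 2019). Hu and Mehta (2024) asked for the optimal gap-dependent rate under pure differential privacy, and Cesari and Colomboni (2026) showed that it is $\log K/\Delta_2+\log K/\varepsilon$.

These rates describe the instance in which every suboptimal expert has the same gap. They can overestimate the regret on other instances by a factor of order $\log K$, and by more when several experts are nearly optimal. For bandits, the contribution of each individual gap has been known since Lai and Robbins (1985). To our knowledge, the corresponding question under full information has remained open, even without privacy: what is the optimal regret for a given list of gaps?

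We show that the $j$-th best expert contributes $j^{-1}(\Delta_j^{-1}+\varepsilon^{-1})$. The algorithm compares two soft counts of the competitors of each expert, and discounts an expert only when a large enough share of them beats it by a significant margin. Its analysis allows arbitrary dependence among the experts. The lower bound hides good experts among worse ones at all scales simultaneously, while preserving the list of gaps exactly.

Theorem 4.2 gives upper and lower bounds for every horizon and privacy level, and Corollary 4.3 extracts the optimal long-horizon rate. Section 3 first explains why tuning exponential weights cannot give these guarantees. Section 4 develops the theory, evaluates it on three profiles, and adds robustness to adversarial losses.

## 2 Preliminaries

### 2.1 Notation

There are $K\ge2$ experts. In round $t$ the learner chooses $J_t\in\{1,\dots,K\}$ and then observes a loss vector $\ell_t\in[0,1]^K$. The vectors are i.i.d. with mean $\mu$, and their coordinates may be dependent. In the analysis we label the experts so that the gaps $\Delta_j:=\mu_j-\min_k\mu_k$ are nondecreasing. We call $\Delta=(\Delta_1,\dots,\Delta_K)$ the *gap profile*. The regret is
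$$
R_T:=\mathbb E\sum_{t=1}^T\Delta_{J_t}.
$$

A learner is *$\varepsilon$-private* if replacing one loss vector changes the probability of any event determined by $(J_1,\dots,J_T)$ by a factor of at most $e^\varepsilon$. The value $\varepsilon=\infty$ means that privacy is not required. Define
$$
R_T^*(\Delta,\varepsilon):=\inf_{\varepsilon\text{-private learners}}\ \sup_{\text{loss distributions with profile }\Delta}R_T .
$$
A learner in this infimum may depend on $\Delta$ and $T$, but it is not told which expert has which gap.

Logarithms are natural, $1/0=\infty$, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

### 2.2 Related work

| Information used | Regret rate | Reference |
|---|---|---|
| Smallest gap, no privacy | $\log K/\Delta_2$ | Mourtada and Gaïffas (2019) |
| Smallest gap | $\log K/\Delta_2+\log K/\varepsilon$ | Cesari and Colomboni (2026) |
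| All gaps | $\sum_{j\ge2}1/(j\Delta_j)+\log K/\varepsilon$ | Corollary 4.3 |

*Table 1: Long-horizon rates with a unique best expert.*

*Smallest-gap bounds.* Several algorithms combine stochastic regret governed by $\log K/\Delta_2$ with adversarial guarantees (Gaillard et al., 2014; Luo and Schapire, 2015; Mourtada and Gaïffas, 2019). Cesari and Colomboni (2026) bound the cost of privacy from above by telescoping a softmax potential. Our privacy lower bound telescopes such a potential in the other direction.

*Several good experts.* Quantile bounds replace $\log K$ by $\log(K/m)$ when competing with the best $m$ experts (Chaudhuri et al., 2009). Negrea et al. (2021) prove optimal quantile and semi-adversarial rates, as well as upper bounds involving several gaps. These guarantees retain a dependence on the total number of experts. In ours, a distant expert is charged only at its own gap.

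*Counting near-optimal candidates.* Counting hypotheses by excess risk goes back to the shell bounds of Haussler et al. (1996) and Langford and McAllester (2004), and is related to Catoni's (2007) localization. Hayase and Karakida (2026) control a softmax partition function by an exponential envelope of its gap-counting function. Lemma 4.6 uses a version of that envelope argument.

## 3 A minimal check: no temperature schedule is optimal

Let $\hat\mu_{t-1,j}$ be the empirical mean loss of expert $j$ before round $t$. Exponential weights chooses $j$ with probability proportional to $\exp(-\beta_t\hat\mu_{t-1,j})$. The choice $\beta_t=\infty$ is follow-the-leader.

**Proposition 3.1.** Let $K$ be sufficiently large, and let $T$ be sufficiently large given $K$. For every deterministic schedule $\beta_1,\dots,\beta_T\in[0,\infty]$, there is an instance on which exponential weights has regret at least $c\sqrt{\log K}\,R_T^*(\Delta,\infty)$.

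*Proof.* Put $\lambda=(\log K)^{1/4}$ and consider the rounds with $t-1\ge T/2$. Either at least $T/5$ of them have $\beta_t\le\lambda\sqrt T$, or at least $T/5$ have $\beta_t>\lambda\sqrt T$.

*Small inverse temperature.* Take deterministic losses with one optimal expert and all other gaps equal to $g=\lambda^3/\sqrt T$. In the rounds concerned, each suboptimal expert has at least $1/K$ times the weight of the optimal one. The error probability is therefore at least $1/3$, and the regret is at least $\lambda^3\sqrt T/15$. Theorem 4.2(a) below, with $m=1$, gives $R_T^*\le C\log K/g=C\lambda\sqrt T$.

*Large inverse temperature.* Let $m=\lceil K/2\rceil$ experts have constant loss $1/2$. Let the others have independent Bernoulli losses with mean $1/2+g$, where $g=\lambda/(16\sqrt T)$. An empirical mean of $1/2-g$ is at most $\lambda/4+o(1)$ standard deviations below the true mean as $T\to\infty$. By the Berry–Esseen theorem, each Bernoulli expert falls below this level with probability at least $e^{-\lambda^2/20}$.

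By Chebyshev's inequality, with probability at least $1/2$ there are at least $Ke^{-\lambda^2/20}/6$ such experts. Each has at least $e^{\lambda^2/16}$ times the weight of an optimal expert, so for large $K$ they outweigh all the optimal experts. The regret is thus at least $Tg/20=\lambda\sqrt T/320$. Theorem 4.2(a) gives $R_T^*\le C/g\le C\sqrt T/\lambda$.

In both cases the ratio is at least $c\lambda^2$. ∎

## 4 Gap-profile theory

### 4.1 Harmonic complexity and the optimal rate

**Definition 4.1 (Counting function and harmonic complexity).** Set
$$
N(u):=\#\{j:\Delta_j\le u\},\qquad
H(k):=\sum_{j=k}^K\frac1j\Big(\frac1{\Delta_j}+\frac1\varepsilon\Big),
$$
with $H(k)=0$ for $k>K$.

**Theorem 4.2.** Let $\varepsilon\in(0,\infty]$.

(a) There is an $\varepsilon$-private learner, depending only on $K$ and $\varepsilon$, such that for every loss distribution and every $T$,
$$
R_T\le C\min_{1\le m\le K}\{T\Delta_m+H(m+1)\}.
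$$

(b) For every profile with $\Delta_K\le1/2$ and every $T$,
$$
R_T^*(\Delta,\varepsilon)\ge c\min_{1\le m\le K}\{T\Delta_m+H(2m)\}.
$$

**Corollary 4.3 (Optimal rate for each profile).** If $\Delta_2>0$, $\Delta_K\le1/2$ and $T\ge H(2)/\Delta_2$, then
$$
R_T^*(\Delta,\varepsilon)\asymp\sum_{j=2}^K\frac1{j\Delta_j}+\frac{\log K}{\varepsilon}.
$$

*Proof.* For $m\ge2$ we have $T\Delta_m\ge H(2)$. Both minima in Theorem 4.2 therefore equal $H(2)$, their value at $m=1$. ∎

When $\varepsilon=\infty$, the upper half of this corollary can also be obtained by a union bound for follow-the-leader. Proposition 3.1 shows that follow-the-leader does not satisfy Theorem 4.2(a) in general.

### 4.2 The counting rule and the upper bound

**Definition 4.4 (Counting rule).** Given the empirical means $\hat\mu_1,\dots,\hat\mu_K$ of $n$ loss vectors, let
$$
\psi(x):=\frac n{20}\min\{x_+^2,\ \varepsilon x_+\},
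$$
read as $nx_+^2/20$ if $\varepsilon=\infty$. Define
$$
E_{jk}:=e^{\psi(\hat\mu_j-\hat\mu_k)-\psi(\hat\mu_k-\hat\mu_j)},\qquad
W_j:=\sum_{k=1}^Ke^{-\psi(\hat\mu_k-\hat\mu_j)},\qquad
V_j:=\sum_{k=1}^KE_{jk}.
$$
The *counting rule* selects expert $j$ with probability $p_j$ proportional to $W_j/V_j$.

The sum $W_j$ is a soft count of the experts that look at least as good as $j$. The sum $V_j$ counts the same experts with a bonus for the margin by which they beat $j$. Exponentiated squared margins also appear in NormalHedge (Chaudhuri et al., 2009).

The learner works in epochs. Epoch $r\ge0$ consists of rounds $2^r,\dots,2^{r+1}-1$. In round 1 the learner chooses uniformly. At the start of epoch $r\ge1$, it applies the counting rule to the $n=2^{r-1}$ loss vectors of the preceding epoch, and it plays the selected expert throughout the epoch. Each draw takes $O(K^2)$ operations.

For positive gaps, put $\tau_j:=\max\{\Delta_j^{-2},(\varepsilon\Delta_j)^{-1}\}$.

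**Lemma 4.5 (Selection error).** For every $u\ge0$, the output $J$ of the counting rule satisfies
$$
\mathbb P(\Delta_J>128u)\le27\min\Big\{1,\ \frac1{N(u)}\sum_{j>N(u)}e^{-n/(640\tau_j)}\Big\}.
$$

*Proof.* The function $\sqrt\psi$ is nondecreasing, vanishes on $(-\infty,0]$, and is concave on $[0,\infty)$. It is therefore subadditive, and Cauchy–Schwarz gives $\psi(y_1+\dots+y_r)\le r\sum_s\psi(y_s)$.

Write $\xi_j=\hat\mu_j-\mu_j$, $d_j=\psi(\Delta_j)$ and $\zeta_j=\psi(|\xi_j|)$. For all $i,k$,
$$
\hat\mu_i-\hat\mu_k\le\Delta_i+|\xi_i|+|\xi_k|,\qquad
\Delta_k\le(\hat\mu_k-\hat\mu_i)+\Delta_i+|\xi_i|+|\xi_k|.
$$
Consequently,
$$
\psi(\hat\mu_i-\hat\mu_k)\le3(d_i+\zeta_i+\zeta_k),\qquad
\psi(\hat\mu_k-\hat\mu_i)\ge d_k/4-(d_i+\zeta_i+\zeta_k).
$$
Using also $e^{-\psi}\le e^{-\psi/8}$, we obtain
$$
E_{ik}\le e^{4(d_i+\zeta_i+\zeta_k)-d_k/4},\qquad
W_j\le\sum_ke^{(d_j+\zeta_j+\zeta_k)/8-d_k/32}.
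\tag{4.1}
$$

Let $M=N(u)$. Among the first $M$ experts, the one with the $r$-th smallest empirical mean has $W_i\ge r$. Hence $\sum_{i\le M}\sqrt{W_i}\ge\frac23M^{3/2}$, and Cauchy–Schwarz gives
$$
\sum_{i=1}^K\frac{W_i}{V_i}\ge\frac{4M^3}{9\sum_{i\le M}V_i}.
$$
Since $E_{ji}=1/E_{ij}$, the inequality between harmonic and arithmetic means gives $1/V_j\le M^{-2}\sum_{i\le M}E_{ij}$. Therefore
$$
p_j\le\frac9{4M^5}\,W_j\Big(\sum_{i\le M}E_{ij}\Big)\Big(\sum_{i'\le M}\sum_{k'}E_{i'k'}\Big).
\tag{4.2}
$$

Insert (4.1) into (4.2) and expand. The random factor in each term is the exponential of a nonnegative combination of the $\zeta$'s, whose coefficients sum to $\frac14+8+8<20$. Hoeffding's inequality gives
$$
\mathbb Ee^{20\zeta_k}\le\mathbb Ee^{n\xi_k^2}\le1+\int_1^\infty2s^{-2}\,ds=3.
$$
By convexity of the exponential, each random factor has expectation at most $3$, whatever the dependence among experts. Thus
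$$
\mathbb Ep_j\le\frac{27}{4M^3}\,e^{8\psi(u)-d_j/8}\Big(\sum_ke^{-d_k/32}\Big)^2.
$$

If $\Delta_j>128u$, then $d_j\ge128\psi(u)$, so the first exponential is at most $e^{-d_j/32}$. With $X=M^{-1}\sum_{j>M}e^{-d_j/32}$, summing over these $j$ gives
$$
\mathbb P(\Delta_J>128u)\le\tfrac{27}4X(1+X)^2.
$$
This is at most $27X$ when $X\le1$, and the claim is trivial otherwise. Finally, $d_j/32=n/(640\tau_j)$. ∎

**Lemma 4.6 (Integrated count).** If $M\ge1$, $\tau_{M+1}\ge\dots\ge\tau_K>0$ and $B=\sum_{j>M}\tau_j/j$, then
$$
\int_0^\infty\min\Big\{1,\ \frac1M\sum_{j>M}e^{-s/\tau_j}\Big\}\,ds\le10B.
$$

*Proof.* The indices $j\le4M$ contribute at most $M^{-1}\sum_{M<j\le4M}\tau_j\le4B$. For $j>4M$, monotonicity gives the envelope
$$
B\ge\tau_j\log\frac{j+1}{M+1}\ge\frac{\tau_j}2\log\frac jM.
$$
Put $\sigma=s/(2B)$. For $\sigma\ge2$,
$$
\frac1M\sum_{j>4M}e^{-s/\tau_j}\le\frac1M\sum_{j>4M}(j/M)^{-\sigma}\le\int_4^\infty x^{-\sigma}dx\le4^{1-\sigma}.
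$$
These indices contribute at most $2B\big(2+\int_2^\infty4^{1-\sigma}d\sigma\big)\le6B$. ∎

*Proof of Theorem 4.2(a).*

*Privacy.* We argue as for the exponential mechanism (McSherry and Talwar, 2007). Both $\psi(x)$ and $\psi(x)-\psi(-x)$ are $(\varepsilon n/10)$-Lipschitz. Replacing one loss vector changes each difference $\hat\mu_j-\hat\mu_k$ by at most $2/n$. It therefore changes $\log W_j$ and $\log V_j$ by at most $\varepsilon/5$ each, and $\log p_j$ by at most $4\varepsilon/5$. Each loss vector affects only one draw, and the draws are independent given the losses.

*Regret.* Fix $m$. Round 1 costs $K^{-1}\sum_j\Delta_j\le\Delta_m+H(m+1)$. For $t\ge2$,
$$
\mathbb E\Delta_{J_t}\le128\Delta_m+128\int_{\Delta_m}^\infty\mathbb P(\Delta_{J_t}>128u)\,du,
$$
and $J_t$ is computed from $n\ge t/4$ loss vectors. Lemmas 4.5 and 4.6 give
$$
\sum_{t\ge2}\mathbb P(\Delta_{J_t}>128u)\le C\sum_{j:\,\Delta_j>u}\frac{\tau_j}j.
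$$
The integral of the right side over $u\ge\Delta_m$ is at most $C\sum_{j>m}\Delta_j\tau_j/j\le CH(m+1)$. ∎

### 4.3 The lower bound

The lower bound has a privacy part and a statistical part. In each, we bound the average regret over a family of distributions with profile exactly $\Delta$.

**Proposition 4.7 (Cost of privacy).** Let $\Delta_K\le1/2$, $\varepsilon<\infty$ and $Z(\beta)=\sum_je^{-\beta\Delta_j}$. For $1\le m\le K/2$,
$$
R_T^*(\Delta,\varepsilon)\ge\frac1{8\varepsilon}\log\frac K{Z(8\varepsilon T)}\ge\frac13\min\Big\{T\Delta_{m+1},\ \frac{\log(K/m)}{8\varepsilon}\Big\}.
$$

*Proof.* Assign ranks to the experts uniformly at random. Give the expert of rank $j$ independent Bernoulli losses with mean $1/4+\Delta_j$. Fix a round $t=n+1$, and let $q_j$ be the probability that $J_t$ has rank $j$.

We use the standard coupling form of group privacy. Fix $k<l$ and an assignment in which experts $a,b$ have ranks $k,l$. Put $g=\Delta_l-\Delta_k$. In the first $n$ rounds, turn each zero of $a$ into a one with probability $g/(1-\mu_a)\le4g$, and each one of $b$ into a zero with probability $g/\mu_b\le4g$. The new data follow the assignment with $a$ and $b$ exchanged.

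Given the original data, the expected number of changed rounds is at most $8gn$. By group privacy and Jensen's inequality, the probability of selecting $a$ after the change is at least $e^{-8\varepsilon gn}$ times its original value. Averaging over assignments shows that $q_je^{\beta\Delta_j}$ is nondecreasing in $j$, where $\beta=8\varepsilon n$.

Two nondecreasing sequences are nonnegatively correlated under the weights $e^{-\beta\Delta_j}/Z(\beta)$. Hence
$$
\mathbb E\Delta_{J_t}=\sum_jq_j\Delta_j\ge-(\log Z)'(8\varepsilon n).
$$
The right side is nonincreasing in $n$. Comparing the sum over $n=0,\dots,T-1$ with an integral proves the first inequality.

For the second, put $\alpha=m/K$ and $y=8\varepsilon T\Delta_{m+1}$. Then
$$
\log\frac K{Z(8\varepsilon T)}\ge f(y):=-\log\big(\alpha+(1-\alpha)e^{-y}\big).
$$
The function $f$ is increasing and concave, with $f(0)=0$. Since $2\alpha-\alpha^2\le\alpha^{1/3}$ for $\alpha\le1/2$, we have $f(\log\frac1\alpha)\ge\frac13\log\frac1\alpha$. Thus $f(y)\ge\frac13\min\{y,\log\frac1\alpha\}$. ∎

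**Proposition 4.8 (Statistical cost).** If $\Delta_K\le1/2$ and $1\le m\le K/2$, then
$$
R_T^*(\Delta,\infty)\ge c\min\Big\{T\Delta_{m+1},\ \sum_{j=2m}^K\frac1{j\Delta_j}\Big\}.
$$

Appendix A proves this with blocks of correlated experts. The difficulty is that a learner who knows $\Delta$ might recognize a good block from the pattern of gaps inside it, so these patterns must be hidden as well.

*Proof of Theorem 4.2(b).* Since $\sum_{j=2m}^K1/j\le\log(K/m)$, the two propositions give
$$
R_T^*(\Delta,\varepsilon)\ge c\min\{T\Delta_{m+1},H(2m)\}.
\tag{4.3}
$$
With $\Delta_{K+1}:=\Delta_K$, this also holds for $K/2<m\le K$, where $H(2m)=0$.

Take the smallest $m$ with $H(2m)\le T\Delta_{m+1}$. Then (4.3) gives $R_T^*\ge cH(2m)$. If $m>1$, applying (4.3) to $m-1$ gives $R_T^*\ge cT\Delta_m$. If $m=1$, then $T\Delta_m=0$. Averaging the two estimates completes the proof. ∎

### 4.4 Two-level, polynomial and logarithmic profiles

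**Two levels.** Suppose that $m\le K/4$ experts are optimal and the rest have gap $g\le1/2$. At every horizon, Theorem 4.2 gives
$$
R_T^*(\Delta,\varepsilon)\asymp\min\Big\{Tg,\ \Big(\frac1g+\frac1\varepsilon\Big)\log\frac Km\Big\}.
$$

**Polynomial growth.** Let $\Delta_j=\frac12(j/K)^{1/d}$ for $j\ge2$, where $d\ge1$. Comparison with an integral gives $H(m+1)\le d/\Delta_m$ and $H(2m)\ge d(\Delta_{2m}^{-1}-2)$ when $\varepsilon=\infty$. Balancing at $\Delta_m\asymp\sqrt{d/T}$ yields
$$
R_T^*(\Delta,\infty)\asymp\sqrt{dT}\qquad\text{for }64d\le T\le d/\Delta_2^2.
$$
The growth exponent of $N$ replaces $\log K$, although no geometric structure is assumed on the experts.

**Logarithmic gaps.** Let $\Lambda=\max_{j\ge2}(\log j)/\Delta_j$, the critical inverse temperature of Hayase and Karakida (2026). Monotonicity of the gaps and the inequality $\Delta_j\ge(\log j)/\Lambda$ give
$$
\frac\Lambda2\le\sum_{j=2}^K\frac1{j\Delta_j}\le\Lambda(\log\log K+2).
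$$
Equal gaps attain the lower order, and $\Delta_j=(\log j)/\Lambda$ attains the upper order. For the latter profile, with $K\ge3$ and $\Lambda\ge2\log K$, the optimal nonprivate long-horizon regret is of order $\Lambda\log\log K$. The smallest-gap bound gives $\Lambda\log K$.

### 4.5 Adversarial losses

**Theorem 4.9.** Let $\varepsilon=\infty$. There is an anytime learner that satisfies Theorem 4.2(a) and whose distributions $p_t$ over the experts satisfy, on every sequence of losses in $[0,1]^K$,
$$
\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_j\sum_{t=1}^T\ell_{t,j}\le C\sqrt{T\log K}.
$$

The learner monitors the counting rule and falls back on exponential weights for the rest of an epoch if the rule performs badly. Switching of this kind is familiar from Bubeck and Slivkins (2012). Appendix B gives the proof.

## 5 Discussion and Conclusion

With a unique best expert and a long horizon, the optimal regret is a harmonic sum over the gap profile. Relative to the bandit rate $\sum_j(\log T)/\Delta_j$, full information replaces the factor $\log T$ by the reciprocal rank $1/j$. Privacy contributes a term of order $\log K/\varepsilon$ on every profile. Knowing the sorted gaps in advance saves at most a constant factor.

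**Limitations and open problems.** For short horizons or tied optimal experts, the two bounds in Theorem 4.2 differ by the terms with $m<j<2m$. We do not determine the rate when those terms dominate, as happens when almost all experts are optimal. Our benchmark is the worst distribution with a given profile, so particular distributions, such as those with small variance, can be easier. The constants are large and have not been optimized. We also leave open a private counterpart of Theorem 4.9.

## A The statistical lower bound

Throughout this appendix, $\Delta_K\le1/2$ and $2m\le K$. We may assume $\Delta_{m+1}>0$, since Proposition 4.8 is otherwise trivial.

### A.1 Realizing prescribed means

**Lemma A.1.** Let $(z_B)_B$ be a finite family of vectors in $[0,1/2]^s$. Let $\delta_B$ be the difference between the largest and smallest coordinates of $z_B$. Given positive weights with $\sum_Bw_B=1/8$, there are laws $\nu_B$ on $[0,1]^s$ with means $\frac14\mathbf 1+z_B$ such that
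$$
\chi^2(\nu_B\|\nu_{B'})\le16v^2+\frac{\delta_B^2}{w_B}+\frac{\delta_{B'}^2}{w_{B'}}
\qquad\text{whenever }z_B,z_{B'}\in[0,v]^s.
$$

*Proof.* Write $z_B=\gamma_B\mathbf 1+\delta_B\phi_B$, where $\gamma_B$ is the smallest coordinate and $\phi_B\in[0,1]^s$. Consider the law with mass $5/8$ at $\mathbf 0$, mass $1/8$ at $\mathbf 1$, and mass $w_B$ at each of $\phi_B$ and $\mathbf 1-\phi_B$ for every $B$. Its mean is $\frac14\mathbf 1$. Obtain $\nu_B$ by moving mass $\gamma_B$ from $\mathbf 0$ to $\mathbf 1$, and mass $\delta_B$ from $\mathbf 0$ to $\phi_B$.

We may treat all these atoms as distinct symbols, since merging symbols cannot increase $\chi^2$. Every $\nu_B$ gives mass at least $1/8$ to each of $\mathbf 0$ and $\mathbf 1$, so each of these atoms contributes at most $8v^2$ to the divergence. The atoms $\phi_B$ and $\phi_{B'}$ contribute at most the other two terms, and the remaining masses agree. ∎

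### A.2 A single scale

**Lemma A.2.** $R_T^*(\Delta,\infty)\ge c\min\{T\Delta_{m+1},1/\Delta_{2m}\}$.

*Proof.* Put $u=\Delta_{m+1}$ and $L=\lfloor\log_2(\Delta_{2m}/u)\rfloor$. For $0\le l\le L$, let bin $l$ contain the ranks $j\in(m,2m]$ with $2^lu\le\Delta_j<2^{l+1}u$. Since
$$
\sum_{l=0}^L2^{-\min\{l,L-l\}/4}\le13,
$$
some bin $l$ has size $s\ge m2^{-h/4}/13$, where $h=\min\{l,L-l\}$. Write this bin as $(i,i+s]$ and put $v=\Delta_{i+s}$. Every rank above $i$ has gap at least $v/2$.

Partition $\{1,\dots,i\}$ into $\lceil i/s\rceil$ sets of size at most $s$. For each set, form an assignment of gaps by exchanging its members with equally many members of the bin. Together with the original assignment, this gives
$$
D=\lceil i/s\rceil+1\le28\cdot2^{h/4}
$$
assignments. Every expert has gap at least $v/2$ in at least one of them.

Realize the first $i+s$ coordinates by Lemma A.1 with equal weights. Give each remaining expert $j$ the constant loss $1/4+\Delta_j$. The pairwise $\chi^2$ divergences are at most $16v^2+16Dv^2\le24Dv^2$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the laws of $n\le(48D^3v^2)^{-1}$ observations are pairwise within total variation distance $1/(2D)$.

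For assignment $b$, let $F_b$ be the event that $J_{n+1}$ has gap at least $v/2$ under $b$. These events cover the sample space. For any fixed assignment $b_0$,
$$
\sum_b\mathbb P_b(F_b)\ge\sum_b\mathbb P_{b_0}(F_b)-\frac12\ge\frac12.
$$
The average regret is therefore at least
$$
\frac v{4D}\min\Big\{T,\frac1{48D^3v^2}\Big\}.
$$
Finally, $v/D\ge u/28$ and $D^4v\le28^4\,2^{h+l+1}u\le2\cdot28^4\Delta_{2m}$. ∎

### A.3 All scales simultaneously

Set $A_k=2^{14^k}$ and $i_k=mA_k$, so that $i_0=2m$. Let $\kappa$ be the largest $k$ with $i_k\le K$, and put $v_k=\Delta_{i_k}$ for $0\le k\le\kappa$.

**Lemma A.3.** There is a prior on distributions with profile $\Delta$ under which every learner satisfies, for all $1\le k\le\kappa$,
$$
\mathbb P(\Delta_{J_t}\ge v_{k-1})\ge\frac12
\qquad\text{whenever }t-1\le T_k:=\frac{14^{k-1}}{70v_k^2}.
$$

*Proof.*

*Blocks.* We construct disjoint sets of ranks called *roots* and *decoys*. The first root is $G_0=\{1,\dots,i_0\}$. Suppose that the ranks up to $i_{k-1}$ have been allocated and that the roots so far are $G_0,\dots,G_{k-1}$. Put $D_k=A_{k-1}^6$.

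The interval $(i_{k-1},i_k]$ contains $i_{k-1}(A_{k-1}^{13}-1)\ge D_k^2i_{k-1}$ ranks. It therefore contains $D_k$ disjoint runs of $D_ki_{k-1}$ consecutive ranks. On one of these runs, the gaps vary by at most $v_k/D_k$.

For every $l<k$, take from this run $D_k$ disjoint blocks of size $|G_l|$, and call them the *level-$k$ decoys of type $l$*. There is room because $\sum_{l<k}|G_l|\le i_{k-1}$. If $k<\kappa$, the unused ranks of $(i_{k-1},i_k]$ form the root $G_k$. Every root, and hence every decoy, has at least $m$ members.

*Distributions.* The blocks of type $l$ are $G_l$ and the decoys of that type, and they all have the same size. Give each level-$k$ decoy weight $2^{-k}/(16D_k)$. Give the root the remainder of the total weight $1/8$, which is at least $1/16$. Apply Lemma A.1 to the gap vectors of these blocks.

Reserve one slot of $|G_l|$ expert labels for each block of type $l$. Assign the blocks to these slots by a uniformly random permutation, independently for each type. In every round, the slot holding $B$ draws its losses from $\nu_B$, independently of the other slots. A rank $j$ outside all blocks keeps a fixed label and has constant loss $1/4+\Delta_j$. Every resulting distribution has profile exactly $\Delta$.

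*Indistinguishability.* Fix $k$ and $n=t-1\le T_k$. Let $q_B$ be the probability, under the prior, that $J_t$ lies in the slot holding $B$. The ranks up to $i_{k-1}$ are partitioned into at most $A_{k-1}$ blocks. Let $B$ be one of them, and choose a level-$k$ decoy $B'$ of the same type with $q_{B'}\le1/D_k$.

Both blocks have gaps at most $v_k$, and both satisfy $\delta^2/w\le16v_k^2$. For a root, this follows from $w\ge1/16$. For a decoy of level $k'\le k$, it follows from $\delta\le v_{k'}/D_{k'}$ and $D_{k'}\ge2^{k'}$. Lemma A.1 thus bounds the $\chi^2$ divergence between $\nu_B$ and $\nu_{B'}$ by $48v_k^2$ in each direction.

Let $\sigma$ be an arrangement of the blocks, and let $\sigma'$ be obtained by exchanging $B$ and $B'$. Only two slots change. By Cauchy–Schwarz, every event $F$ determined by $J_t$ satisfies
$$
\mathbb P_\sigma(F)^2\le(1+48v_k^2)^{2n}\,\mathbb P_{\sigma'}(F)\le A_{k-1}^2\,\mathbb P_{\sigma'}(F),
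$$
where we used $96/70<2\log2$. Take $F$ to be the event that $J_t$ lies in the slot holding $B$ under $\sigma$. Averaging over $\sigma$ and applying Jensen's inequality gives
$$
q_B\le A_{k-1}\sqrt{q_{B'}}\le A_{k-1}^{-2}.
$$
The probability of selecting a rank at most $i_{k-1}$ is therefore at most $1/A_{k-1}\le1/2$. ∎

### A.4 Proof of Proposition 4.8

Put $y_k=14^k/v_k$. Since $\sum_{i_k\le j<i_{k+1}}1/j\le\log(i_{k+1}/m)\le14^{k+1}$,
$$
\sum_{j=2m}^K\frac1{j\Delta_j}\le14\sum_{k=0}^\kappa y_k.
$$
Call $k\ge1$ *regular* if $v_k\le28v_{k-1}$. Every other $k\ge1$ has $y_k<y_{k-1}/2$. Hence
$$
\sum_{j=2m}^K\frac1{j\Delta_j}\le28(y_0+Y),\qquad Y:=\sum_{k\text{ regular}}y_k.
$$
Lemma A.2 gives $R_T^*\ge c\min\{T\Delta_{m+1},y_0\}$. It remains to prove the same bound with $Y$ in place of $y_0$.

Use the prior of Lemma A.3. If $T\le T_k$ for some $k$, the regret is at least $Tv_{k-1}/2\ge T\Delta_{m+1}/2$. Otherwise, writing each expected gap as the integral of its tail gives
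$$
R_T^*\ge\frac12\int_0^\infty\max\{T_k:v_{k-1}>u\}\,du,
$$
where an empty maximum is zero.

For regular $k$, the interval $I_k=[v_k/56,v_k/28)$ lies below $v_{k-1}$. If $u\in I_k\cap I_{k'}$ with $k<k'$, then $v_{k'}<2v_k$, and so $T_k\le4\cdot14^{k-k'}T_{k'}$. The sum of $T_k$ over regular $k$ with $u\in I_k$ is thus at most twice the integrand. We conclude that
$$
R_T^*\ge\frac14\sum_{k\text{ regular}}T_k|I_k|\ge cY.\qquad∎
$$

## B Proof of Theorem 4.9

Choose uniformly in round 1. In an epoch of length $s=2^r\ge2$, let $p$ be the distribution given by the counting rule. Write $L_{t,j}=\sum_{t'\le t}\ell_{t',j}$ and $L_t^*=\min_jL_{t,j}$, and set
$$
\eta=\sqrt{\frac{\log K}s},\qquad \pi_{t,j}\propto e^{-\eta L_{t-1,j}},\qquad a=6\sqrt{s\log K}.
$$
Play $p$ until the sum of $\langle p-\pi_t,\ell_t\rangle$ within the epoch exceeds $a$. After that, play $\pi_t$ until the epoch ends.

*Adversarial losses.* Hoeffding's lemma gives
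$$
\langle\pi_t,\ell_t\rangle\le-\frac1\eta\log\frac{\sum_je^{-\eta L_{t,j}}}{\sum_je^{-\eta L_{t-1,j}}}+\frac\eta8.
$$
Over rounds $s,\dots,t$ of the epoch, the total loss of $\pi$ is therefore at most
$$
L_t^*-L_{s-1}^*+\frac{\log K}\eta+\frac{\eta s}8.
$$
The learner loses at most $a+1$ more. The terms $L^*$ telescope over epochs, and the other terms sum to at most $C\sqrt{T\log K}$.

*Stochastic losses.* Consider the rounds of one epoch, truncated at $T$, and put
$$
X=\sum_t\langle p,\Delta\rangle,\qquad Y=\sum_t\langle\pi_t,\Delta\rangle.
$$
The regret in these rounds is at most $\mathbb E[X+Y\mathbf 1\{\text{a switch occurs}\}]$. Let $\mathcal G$ be the event that both of the following hold:

- every partial sum of $\langle p-\pi_t,\ell_t-\mu\rangle$ within the epoch is at most $a/2$;
- $|L_{t,j}-t\mu_j|\le a/2$ for all $j$ and all $t<2s$.

The maximal Azuma–Hoeffding inequality gives
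$$
\mathbb P(\mathcal G^c)\le e^{-a^2/(8s)}+2Ke^{-a^2/(4s)}\le K^{-4}.
$$

On $\mathcal G$, a switch implies $X\ge a/2$. Moreover, the Gibbs variational inequality $\langle\pi_t,L_{t-1}\rangle\le L_{t-1}^*+(\log K)/\eta$ gives $(t-1)\langle\pi_t,\Delta\rangle\le2a$ on $\mathcal G$. Since $t-1\ge s/2$, it follows that $Y\le4a$. A switch on $\mathcal G$ therefore costs at most $8X$.

To handle $\mathcal G^c$, note that $\pi_{t,j}\le\min\{1,e^{-\eta(L_{t-1,j}-L_{t-1,1})}\}$ and $s^{-1/2}\le2\eta$. Hoeffding's lemma then gives
$$
\mathbb E\pi_{t,j}^2\le\mathbb Ee^{-(L_{t-1,j}-L_{t-1,1})/\sqrt s}\le e^{1-\Delta_j\sqrt t/2}.
$$
By Cauchy–Schwarz, the sum of $\mathbb E[Y\mathbf 1_{\mathcal G^c}]$ over all epochs is at most
$$
K^{-2}\sum_j\sum_{t\le T}\Delta_j\min\{1,2e^{-\Delta_j\sqrt t/4}\}
\le K^{-2}\sum_j\min\Big\{T\Delta_j,\frac{64}{\Delta_j}\Big\}
\le T\Delta_m+64H(m+1)
$$
for every $m$. The total regret is thus at most nine times that of the learner of Section 4.2, plus this last quantity. Theorem 4.2(a) completes the proof. ∎
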